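# A Short Proof of the Minimax Rates for Learning Holomorphic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a holomorphic operator between Hilbert spaces from noisy data, under random design and in Gaussian white noise. Hoang, Wang and Zech determined the minimax exponent for the $L^2$-loss and bounded the exponent for the supremum loss from both sides. Their argument rests on sparse polynomial approximation, metric entropy and the Yang–Barron method. We give a short, self-contained proof of their theorem. The summability of the Legendre coefficients follows from a single explicit choice of Bernstein ellipses. One bias–variance estimate then gives all the upper bounds, and Assouad's lemma gives all the lower bounds. The same argument removes the loss in the exponent of the lower bounds and identifies the minimax exponent for the supremum loss.

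**Keywords:** operator learning, holomorphic operators, minimax rates, Legendre expansions, Assouad's lemma

## 1 Introduction

Solution operators of many parametric partial differential equations are holomorphic. This makes it possible to learn them at algebraic rates, although their inputs and outputs are infinite-dimensional.

To fix the statistical problem, let $G_0$ be an unknown map between real separable Hilbert spaces $\mathcal X$ and $\mathcal Y$. Let $\gamma$ be a probability measure on $\mathcal X$, and let $\sigma>0$. In the *random design model* one observes

$$X_i\overset{\text{i.i.d.}}{\sim}\gamma,\qquad Y_i(y)=\langle G_0(X_i),y\rangle_{\mathcal Y}+\sigma\varepsilon_i(y),\qquad y\in\mathcal Y,\quad i=1,\dots,n. \tag{1.1}$$

Here the $\varepsilon_i$ are Gaussian white noises on $\mathcal Y$, independent of each other and of the design. In the *operator white noise model* one observes

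$$\mathbb Y^{(n)}(G)=\langle G_0,G\rangle_H+\frac{\sigma}{\sqrt n}\mathbb W(G),\qquad G\in H:=L^2(\gamma,\mathcal Y), \tag{1.2}$$

where $\mathbb W$ is a Gaussian white noise on $H$.

Hoang, Wang and Zech [11, Theorem 1.1] obtained minimax bounds in these models over a class $\mathcal H^{s,t}$ of holomorphic operators, with input decay $s>1$ and output smoothness $t>0$. Their proof draws on substantial results from approximation theory and statistics, which suggests a question:

> Can the minimax rates be read off directly from the definition of the class?

We show that they can. The tools needed are Cauchy's estimate, the basic properties of Legendre polynomials, the Kullback–Leibler divergence of a Gaussian shift, and Pinsker's inequality.

### 1.1 Main Results

**The minimax theorem.** The class $\mathcal H^{s,t}$, its affine subclass $\mathcal H^{s,t}_{\rm lin}$ and the measure $\gamma$ are those of [11], and are recalled in Section 2.1. For a class $\mathcal G$, put

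$$\mathcal R_{2}(\mathcal G)=\inf_{\widehat G}\sup_{G_0\in\mathcal G}\mathbb E_{G_0}\|\widehat G-G_0\|_2^2,\qquad \mathcal R_{\infty}(\mathcal G)=\inf_{\widehat G}\sup_{G_0\in\mathcal G}\mathbb E_{G_0}\|\widehat G-G_0\|_\infty .$$

The infima run over all measurable estimators, $\|\cdot\|_2$ is the norm of $H$, and $\|G\|_\infty=\sup_{x\in\operatorname{supp}\gamma}\|G(x)\|_{\mathcal Y}$.

**Theorem 1.1.** *Let $s>1$ and $t,\sigma,\tau>0$, and set*

$$\beta_2=\min\Big\{\frac{s-1/2}{2s},\frac{t}{2t+1}\Big\},\qquad \beta_\infty=\min\Big\{\frac{s-1}{2s},\frac{t}{2t+1}\Big\}.$$

*In each of the models (1.1) and (1.2), and for all $n\ge1$,*

$$n^{-2\beta_2}\lesssim\mathcal R_2(\mathcal H^{s,t}_{\rm lin})\le\mathcal R_2(\mathcal H^{s,t})\lesssim n^{-2\beta_2+\tau}, \tag{1.3}$$

$$n^{-\beta_\infty}\lesssim\mathcal R_\infty(\mathcal H^{s,t}_{\rm lin})\le\mathcal R_\infty(\mathcal H^{s,t})\lesssim n^{-\beta_\infty+\tau}. \tag{1.4}$$

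*A single projection estimator attains both upper bounds.*

**Comparison with the earlier statement.** Theorem 1.1 contains [11, Theorem 1.1]. That result is phrased in terms of $\kappa_2=\min\{s-1/2,t\}$ and $\kappa_\infty=\min\{s-1,t\}$. Since $\beta_2=\kappa_2/(2\kappa_2+1)$, its $L^2$-part is (1.3) with an additional factor $n^{-\tau}$ on the left. For the supremum loss it gives the lower bound $n^{-\kappa_\infty/(2\kappa_2+1)-\tau}$ and the upper bound $n^{-\kappa_\infty/(2\kappa_\infty+3)+\tau}$. Both follow from (1.4), because

$$\frac{\kappa_\infty}{2\kappa_\infty+3}=\min\Big\{\frac{s-1}{2s+1},\frac t{2t+3}\Big\}<\beta_\infty\le\frac{\min\{s-1,t\}}{\min\{2s,2t+1\}}=\frac{\kappa_\infty}{2\kappa_2+1}.$$

For $s=2$ and $t=1$, for instance, the exponent was known to lie in $[1/5,1/3]$, and it equals $1/4$.

**The main idea.** The difficult step is to show that the Legendre coefficients $g_\nu$ of a holomorphic operator are $p$-summable for every $p>1/s$. If the multi-index $\nu$ has support $j_1<\dots<j_m$, we extend the variable $j_i$ to a Bernstein ellipse with parameter

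$$\varrho_i=1+\lambda\, j_i^{s}\,i^{-q},\qquad 1<q<1/p,$$

where $\lambda>0$ is a constant. The ellipse thus depends on the *rank* $i$ of the variable within the support. The resulting bound on $g_\nu$ is $(m!)^q$ times a product of one-dimensional factors. Summing over supports of size $m$ gains a factor $1/m!$, which outweighs $(m!)^{pq}$.

### 1.2 Related Literature

**Sparse polynomial approximation.** The $\ell^p$-summability of Legendre coefficients goes back to Cohen, DeVore and Schwab [7, 8], as does the idea of adapting the ellipses to the multi-index. Chkifa, Cohen and Schwab [5] treated general holomorphic maps; see also [6]. The established proof splits the variables into a leading block and a small tail, and chooses tail radii that depend on the degrees $\nu_j$. It then applies Stirling's formula and a summability criterion for multinomially weighted sequences. In [11] this theory, together with the resulting $N$-term rates for operators, is imported from [10, 14]. For Kolmogorov widths, Li and Zhang [13] use another route, based on localization and multilinear Taylor expansions.

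The summability in Proposition 2.3 is therefore a known fact. Our contribution is its proof, which needs no splitting, localization or smallness condition. We are not aware of an earlier use of rank-dependent ellipses. The final summation is the usual bound on elementary symmetric sums, familiar from product and order dependent weights in quasi-Monte Carlo theory [12]. Choosing the output resolution separately for each coefficient is also a known device [3, 10, 11].

**Statistical operator learning.** Reinhardt, Wang and Zech [14] proved the $L^2$ upper bound under random design, using chaining for empirical risk minimizers over neural networks. A Bayesian approach appears in [15]. The question of optimality was raised in [4] and answered for $\mathcal H^{s,t}$ in [11]. There the lower bounds combine two-sided entropy estimates with the Fano and Yang–Barron inequalities. The upper bounds are proved in white noise, with a reference to [14] for random design.

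Our two families of test operators are, up to weights, those used for the packings in [11]. For lower bounds without noise, see [1]. Inserting these families directly into Assouad's lemma [2, 16] makes the entropy estimates unnecessary. Our upper bounds use only second moments, so they cover both models at once.

### 1.3 Notation

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, of $G_0$ and of the multi-index $\nu$. We write $A\simeq B$ if also $B\lesssim A$. A subscript $\mathbb C$ denotes complexification.

Fix Riesz bases $(\psi_j)_{j\ge1}$ of $\mathcal X$ and $(\phi_j)_{j\ge1}$ of $\mathcal Y$. For $x=\sum_jx_j\psi_j\in\mathcal X_{\mathbb C}$ and $y=\sum_jy_j\phi_j\in\mathcal Y_{\mathbb C}$, set

$$\|x\|_{\ell^1}=\sum_j|x_j|,\qquad \|y\|_{\mathcal Y^t}^2=\sum_jj^{2t}|y_j|^2.$$

The Riesz constants $d,D>0$ of $(\phi_j)$ satisfy $d^2\sum_j|y_j|^2\le\|y\|_{\mathcal Y}^2\le D^2\sum_j|y_j|^2$. The dual basis satisfies $y_j=\langle y,\widetilde\phi_j\rangle$ and $\|\widetilde\phi_j\|_{\mathcal Y}\le1/d$.

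## 2 Holomorphic Operators and Their Legendre Coefficients

### 2.1 Definition of the Class

Let $Q=[-1,1]^{\mathbb N}$, let $\mu$ be the uniform distribution on $[-1,1]$, and let $\pi=\mu^{\otimes\mathbb N}$. Define

$$\sigma_s(c)=\sum_{j\ge1}c_jj^{-s}\psi_j,\qquad K=\sigma_s(Q),\qquad\gamma=(\sigma_s)_\#\pi .$$

We identify functions on $K=\operatorname{supp}\gamma$ with functions on $Q$ through the bijection $\sigma_s$.

**Definition 2.1** ([11, Definition 2.2]). Fix $L>0$ and sets $K\subset\mathcal D_{\mathbb C}\subset\mathcal O_{\mathbb C}$. Here $\mathcal O_{\mathbb C}$ is open in $\mathcal X_{\mathbb C}$, and $\mathcal D_{\mathbb C}$ is open and bounded in the space $\{x\in\mathcal X_{\mathbb C}:\|x\|_{\ell^1}<\infty\}$ with norm $\|\cdot\|_{\ell^1}$. The class $\mathcal H^{s,t}$ consists of the maps $G:K\to\mathcal Y$ that have a holomorphic extension $G:\mathcal O_{\mathbb C}\to\mathcal Y_{\mathbb C}$ with

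$$\sup_{x\in\mathcal D_{\mathbb C}}\|G(x)\|_{\mathcal Y^t}\le L.$$

Its affine members form the class $\mathcal H^{s,t}_{\rm lin}$.

The series defining $\sigma_s$ converges in $\|\cdot\|_{\ell^1}$ uniformly on the compact space $Q$, so $K$ is compact in this norm. Hence there are $r>0$ and $R\ge1$ such that

$$K+\{x\in\mathcal X_{\mathbb C}:\|x\|_{\ell^1}\le r\}\ \subset\ \mathcal D_{\mathbb C}\ \subset\ \{x\in\mathcal X_{\mathbb C}:\|x\|_{\ell^1}\le R\}. \tag{2.1}$$

The upper bounds use the first inclusion and the lower bounds use the second.

### 2.2 Coefficient Bounds

Let $(L_k)_{k\ge0}$ be the Legendre polynomials, orthonormal in $L^2(\mu)$, so that $\max_{[-1,1]}|L_k|=\sqrt{2k+1}$. Let $\mathcal F$ be the set of finitely supported sequences of nonnegative integers. The products $L_\nu(c)=\prod_jL_{\nu_j}(c_j)$, $\nu\in\mathcal F$, form an orthonormal basis of $L^2(\pi)$. For $G\in\mathcal H^{s,t}$ we write

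$$g_\nu=\int_QG(\sigma_s(c))L_\nu(c)\,d\pi(c)=\sum_{j\ge1}g_{\nu,j}\phi_j .$$

For $\varrho>1$, the Bernstein ellipse is $\mathcal E_\varrho=\{(w+w^{-1})/2:1\le|w|\le\varrho\}$. Replacing $w$ by $w/|w|$ moves each of $w$ and $w^{-1}$ by at most $\varrho-1$. Therefore

$$\operatorname{dist}(z,[-1,1])\le\varrho-1,\qquad z\in\mathcal E_\varrho. \tag{2.2}$$

The next lemma is Bernstein's classical estimate, applied in each variable. Its short proof is in Appendix A.

**Lemma 2.2.** *Let $f$ be a scalar function that is holomorphic near $\mathcal E_{\varrho_1}\times\dots\times\mathcal E_{\varrho_m}$ and satisfies $|f|\le M$ on this set. Then, for all $k_1,\dots,k_m\ge1$,*

$$\Big|\int_{[-1,1]^m}f(c)\prod_{i=1}^mL_{k_i}(c_i)\,d\mu^{\otimes m}(c)\Big|\le M\prod_{i=1}^m\frac{2\varrho_i^{\,1-k_i}}{\varrho_i-1}.$$

Fix $p\in(1/s,1)$ and $q\in(1,1/p)$, and note that $q<s$. For $j,k\ge1$ and $\nu\in\mathcal F$, define

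$$\lambda=\frac{r}{\sum_{i\ge1}i^{-q}},\qquad b_{j,k}=\frac2\lambda\,j^{-s}(1+\lambda)^{1-k},\qquad a_\nu=\big(|\operatorname{supp}\nu|!\big)^q\prod_{j\in\operatorname{supp}\nu}b_{j,\nu_j}. \tag{2.3}$$

In particular, $a_0=1$.

**Proposition 2.3.**

1. *For all $G\in\mathcal H^{s,t}$ and $\nu\in\mathcal F$, we have $\|g_\nu\|_{\mathcal Y^t}\le La_\nu$.*
2. *For all $\theta\ge p$, we have $\sum_{\nu\in\mathcal F}\|L_\nu\|_\infty\,a_\nu^\theta<\infty$.*

*Proof.* (1) For $\nu=0$, the claim follows from $\|G(x)\|_{\mathcal Y^t}\le L$ on $K$. Otherwise let $j_1<\dots<j_m$ be the support of $\nu$, and put $\varrho_i=1+\lambda j_i^si^{-q}$. Then

$$\sum_{i=1}^m(\varrho_i-1)j_i^{-s}=\lambda\sum_{i=1}^mi^{-q}\le r.$$

By (2.1) and (2.2), it follows that $\sigma_s(z)\in\mathcal D_{\mathbb C}$ whenever $z_{j_i}\in\mathcal E_{\varrho_i}$ for $i\le m$ and all other coordinates of $z$ lie in $[-1,1]$.

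Let $(u_j)$ be a finitely supported real sequence with $\sum_ju_j^2\le1$, and set

$$f(z)=\sum_ju_jj^t\langle G(\sigma_s(z)),\widetilde\phi_j\rangle.$$

With the other coordinates fixed in $[-1,1]$, this is a holomorphic function of $(z_{j_1},\dots,z_{j_m})$ near $\prod_i\mathcal E_{\varrho_i}$. By Cauchy–Schwarz, $|f|\le L$ on that set. Moreover, $j_i\ge i$ and $s>q$ give $\varrho_i\ge1+\lambda$. Applying Lemma 2.2 and then integrating over the other coordinates, we obtain

$$\Big|\sum_ju_jj^tg_{\nu,j}\Big|=\Big|\int_QfL_\nu\,d\pi\Big|\le L\prod_{i=1}^m\frac{2(1+\lambda)^{1-\nu_{j_i}}}{\lambda\, j_i^s\,i^{-q}}=La_\nu .$$

Taking the supremum over $(u_j)$ proves (1).

(2) Since $sp>1$, the sum $B=\sum_{j,k\ge1}\sqrt{2k+1}\,b_{j,k}^p$ is finite. A multi-index with support of size $m$ is determined by its $m$ distinct pairs $(j,\nu_j)$, and these occur in $m!$ orders in the expansion of $B^m$. Hence

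$$\sum_{\nu\in\mathcal F}\|L_\nu\|_\infty a_\nu^p=\sum_{m\ge0}(m!)^{pq}\sum_{|\operatorname{supp}\nu|=m}\ \prod_{j\in\operatorname{supp}\nu}\sqrt{2\nu_j+1}\;b_{j,\nu_j}^p\le\sum_{m\ge0}\frac{B^m}{(m!)^{1-pq}}.$$

The last series converges because $pq<1$. As $\|L_\nu\|_\infty\ge1$, the family $(a_\nu)$ is bounded, so the claim extends to every $\theta\ge p$. ∎

Taking $\theta=1$ shows that $\sum_\nu g_\nu L_\nu$ converges absolutely and uniformly in $\mathcal Y$. Its sum is continuous and equals the continuous map $G$ almost everywhere. Since $\pi$ has full support,

$$G=\sum_{\nu\in\mathcal F}g_\nu L_\nu\quad\text{at every point of }K. \tag{2.4}$$

## 3 Minimax Lower Bounds

Let $\mathbb P_G$ denote the law of the data when $G_0=G$. In both models,

$$\operatorname{KL}(\mathbb P_G,\mathbb P_{G'})=\frac n{2\sigma^2}\|G-G'\|_2^2. \tag{3.1}$$

For (1.2), this is the formula for a Gaussian shift [9, Section 6.1.1]. For (1.1), the same formula gives the divergence $(2\sigma^2)^{-1}\sum_i\|G(X_i)-G'(X_i)\|_{\mathcal Y}^2$ conditionally on the design. The law of the design does not depend on $G$, so averaging over it yields (3.1).

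We use the following form of Assouad's lemma, in which $h$ denotes the Hamming distance.

**Lemma 3.1.** *Let $f_1,\dots,f_N:K\to\mathcal Y$ be continuous with $\|f_i\|_2\le\sigma/\sqrt n$, and put $G_\omega=\sum_i\omega_if_i$ for $\omega\in\{0,1\}^N$. Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and suppose that for some $\Delta>0$,*

$$\|G_\omega-G_{\omega'}\|\ge\Delta\,h(\omega,\omega')/N\qquad\text{for all }\omega,\omega'.$$

*Then every estimator satisfies $\max_\omega\mathbb E_{G_\omega}\|\widehat G-G_\omega\|\ge\Delta/8$.*

*Proof.* Let $\widehat\omega$ be the first minimizer of $\omega\mapsto\|\widehat G-G_\omega\|$ in a fixed ordering. For every $\omega$, the triangle inequality gives

$$2\|\widehat G-G_\omega\|\ge\|G_{\widehat\omega}-G_\omega\|\ge\Delta\,h(\widehat\omega,\omega)/N.$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. By (3.1), the corresponding laws have divergence at most $1/2$. By Pinsker's inequality $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$, their total variation distance is at most $1/2$. Thus

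$$\mathbb P_{G_\omega}(\widehat\omega_i\ne\omega_i)+\mathbb P_{G_{\omega'}}(\widehat\omega_i\ne\omega_i')\ge1/2.$$

Averaging over $\omega$ and summing over $i$ gives $2^{-N}\sum_\omega\mathbb E_{G_\omega}h(\widehat\omega,\omega)\ge N/4$, and the claim follows. ∎

*Proof of the lower bounds in Theorem 1.1.* Put $\delta=\min\{L/R,\sigma/D\}$ and $\eta=\delta/\sqrt n$. We apply Lemma 3.1 to two families of continuous affine maps, both of which satisfy $\|f_i\|_2\le\eta D\le\sigma/\sqrt n$. We abbreviate $h=h(\omega,\omega')$ and use $\sqrt h\ge h/\sqrt N$.

**Output directions.** Take $N=\lfloor n^{1/(2t+1)}\rfloor$ and the constant maps $f_i=\eta\phi_i$. Then $\|G_\omega(x)\|_{\mathcal Y^t}^2\le\eta^2N^{2t+1}\le\delta^2\le L^2$, so $G_\omega\in\mathcal H^{s,t}_{\rm lin}$. Both norms of $G_\omega-G_{\omega'}$ are at least $d\eta\sqrt h$. The lemma therefore applies to both norms with

$$\Delta=d\eta\sqrt N\simeq n^{-t/(2t+1)}.$$

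**Input directions.** Take $N=\lfloor n^{1/(2s)}\rfloor$ and $f_i(x)=\eta\,i^sx_i\,\phi_1$. For $x\in\mathcal D_{\mathbb C}$, (2.1) gives $\|G_\omega(x)\|_{\mathcal Y^t}\le\eta N^sR\le L$, so again $G_\omega\in\mathcal H^{s,t}_{\rm lin}$. On $Q$ we have $G_\omega(\sigma_s(c))=\eta\sum_i\omega_ic_i\,\phi_1$, whence

$$\|G_\omega-G_{\omega'}\|_2=\eta\|\phi_1\|_{\mathcal Y}\sqrt{h/3},\qquad\|G_\omega-G_{\omega'}\|_\infty=\eta\|\phi_1\|_{\mathcal Y}\,h.$$

The lemma applies to these two norms with, respectively,

$$\Delta=d\eta\sqrt{N/3}\simeq n^{-(s-1/2)/(2s)}\qquad\text{and}\qquad\Delta=d\eta N\simeq n^{-(s-1)/(2s)}.$$

For each norm, take the family with the larger $\Delta$. This proves the lower bound in (1.4). The lower bound in (1.3) follows in the same way, using $\mathbb E Z^2\ge(\mathbb EZ)^2$. ∎

## 4 Upper Bounds for a Projection Estimator

Let $g_{\nu,j}$ be the coefficients of $G_0\in\mathcal H^{s,t}$. We estimate them by

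$$\widehat g_{\nu,j}=\frac1n\sum_{i=1}^nL_\nu(X_i)\,Y_i(\widetilde\phi_j)\quad\text{in model (1.1)},\qquad\widehat g_{\nu,j}=\mathbb Y^{(n)}(L_\nu\widetilde\phi_j)\quad\text{in model (1.2)}.$$

Both estimators are unbiased. In (1.2) the variance is $\sigma^2\|\widetilde\phi_j\|_{\mathcal Y}^2/n$. In (1.1) the summands are independent, and each has second moment

$$\int_KL_\nu^2\,\big(\langle G_0,\widetilde\phi_j\rangle^2+\sigma^2\|\widetilde\phi_j\|_{\mathcal Y}^2\big)\,d\gamma\le V:=L^2+\sigma^2/d^2.$$

In either model, therefore,

$$\mathbb E(\widehat g_{\nu,j}-g_{\nu,j})^2\le V/n. \tag{4.1}$$

Nothing else about the observations will be used. With $a_\nu$ from (2.3), define

$$J_\nu=\big\lfloor(na_\nu^2)^{1/(2t+1)}\big\rfloor,\qquad\widehat g_\nu=\sum_{j=1}^{J_\nu}\widehat g_{\nu,j}\phi_j,\qquad\widehat G_n=\sum_{\nu\in\mathcal F}\widehat g_\nu L_\nu.$$

By Proposition 2.3(2), only finitely many $J_\nu$ are nonzero, so $\widehat G_n$ is a finite sum.

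**Lemma 4.1.** *For all $\nu\in\mathcal F$ and $\theta\in[\frac1{2t+1},1]$,*

$$\mathbb E\|\widehat g_\nu-g_\nu\|_{\mathcal Y}^2\le2D^2V\,n^{\theta-1}a_\nu^{2\theta}.$$

*Proof.* Write $v=na_\nu^2$ and $J=J_\nu$. Proposition 2.3(1) gives $\sum_{j>J}g_{\nu,j}^2\le L^2a_\nu^2(J+1)^{-2t}$. Together with (4.1), the upper Riesz bound and $L^2\le V$, this yields

$$\mathbb E\|\widehat g_\nu-g_\nu\|_{\mathcal Y}^2\le\frac{D^2V}n\Big[J+v\,(J+1)^{-2t}\Big].$$

If $v<1$, then $J=0$ and the bracket equals $v\le v^\theta$. If $v\ge1$, then $J\le v^{1/(2t+1)}<J+1$, so the bracket is at most $2v^{1/(2t+1)}\le2v^\theta$. ∎

*Proof of the upper bounds in Theorem 1.1.* Choose $p\in(1/s,1)$ with $p\le1/s+2\tau$.

For the $L^2$-loss, take $\theta=\max\{p/2,\frac1{2t+1}\}$, so that $1-\theta\ge2\beta_2-\tau$. Parseval's identity and Lemma 4.1 give

$$\mathbb E\|\widehat G_n-G_0\|_2^2=\sum_\nu\mathbb E\|\widehat g_\nu-g_\nu\|_{\mathcal Y}^2\lesssim n^{\theta-1}\sum_\nu a_\nu^{2\theta}\lesssim n^{-2\beta_2+\tau}.$$

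The last sum is finite by Proposition 2.3(2), since $2\theta\ge p$.

For the supremum loss, take $\theta=\max\{p,\frac1{2t+1}\}$, so that $(1-\theta)/2\ge\beta_\infty-\tau$. By (2.4), the triangle inequality, Jensen's inequality and Lemma 4.1,

$$\mathbb E\|\widehat G_n-G_0\|_\infty\le\sum_\nu\|L_\nu\|_\infty\big(\mathbb E\|\widehat g_\nu-g_\nu\|_{\mathcal Y}^2\big)^{1/2}\lesssim n^{(\theta-1)/2}\sum_\nu\|L_\nu\|_\infty a_\nu^\theta\lesssim n^{-\beta_\infty+\tau}.$$

Here the last sum is finite since $\theta\ge p$. All constants are uniform over $G_0\in\mathcal H^{s,t}$, which completes the proof of Theorem 1.1. ∎

**Remark 4.2.** The supremum bound in [11] controls the stochastic error of $N$ retained coefficients by $N^{3/2}/\sqrt n$, an estimate valid for arbitrary downward closed index sets. Keeping the weights $\|L_\nu\|_\infty$ inside the sum lets the decay of $a_\nu$ absorb them. This accounts for the better exponent, and it is also why no structure of the index set is needed.

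## 5 Conclusion and Open Questions

The minimax exponents over $\mathcal H^{s,t}$ follow from one explicit coefficient bound and two hypercubes of affine maps. They are the same under random design and in white noise. Because the upper bounds rely only on (4.1), they also hold in (1.1) for centred non-Gaussian noise with $\mathbb E\,\varepsilon_i(y)^2\le\|y\|_{\mathcal Y}^2$, under the same independence assumptions.

We have not determined the subpolynomial factors hidden in $n^\tau$, and the estimator requires knowledge of $s$, $t$ and $r$. The lower bound in the input directions uses that $\mathcal D_{\mathbb C}$ is bounded in $\|\cdot\|_{\ell^1}$. It therefore does not settle the question in [11, Remark 2.3] about operators that are bounded on all of $\mathcal O_{\mathbb C}$.

## Appendix A. Proof of Lemma 2.2

First let $m=1$. The function $w\mapsto f((w+w^{-1})/2)$ is holomorphic near the annulus $\varrho^{-1}\le|w|\le\varrho$, is bounded by $M$ on it, and is invariant under $w\mapsto w^{-1}$. Its Laurent coefficients therefore satisfy $\alpha_{-l}=\alpha_l$ and, by Cauchy's estimate, $|\alpha_l|\le M\varrho^{-l}$ for $l\ge0$. Restricting to $|w|=1$ gives

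$$f=\alpha_0+2\sum_{l\ge1}\alpha_lT_l\qquad\text{uniformly on }[-1,1],$$

where $T_l(\cos\vartheta)=\cos l\vartheta$ is the Chebyshev polynomial of degree $l$. The integral $\int T_lL_k\,d\mu$ vanishes for $l<k$, and by Cauchy–Schwarz its modulus is always at most $1$. Hence, for $k\ge1$,

$$\Big|\int fL_k\,d\mu\Big|\le2M\sum_{l\ge k}\varrho^{-l}=M\,\frac{2\varrho^{1-k}}{\varrho-1}.$$

For $m>1$, the function $z'\mapsto\int f(z',c)L_{k_m}(c)\,d\mu(c)$ is holomorphic near $\prod_{i<m}\mathcal E_{\varrho_i}$. By the case $m=1$, it is bounded on that set by $2M\varrho_m^{1-k_m}/(\varrho_m-1)$. Induction on $m$ finishes the proof. ∎
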